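# A short proof of linear convergence for epsilon-subgradient descent under inverse growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson proved that epsilon-subgradient methods with sufficient descent, and with stepsizes bounded away from zero and infinity, converge R-linearly to a minimizer of a closed proper convex function on $\mathbb{R}^k$. His hypotheses are that the minimum is attained and that the subdifferential of the conjugate is locally upper Lipschitzian at the origin. We give a short proof under the same hypotheses. One chain of inequalities at an auxiliary proximal point shows that each step eventually removes a fixed fraction of the optimality gap, and a geometric series then gives the limit together with the rate. No preliminary convergence theorem, quadratic growth estimate, or boundedness assumption on the iterates or the minimizing set is needed.

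**Key words.** epsilon-subgradient – resolvent – proximal point method – bundle method – linear convergence

*Mathematics Subject Classification:* 90C25, 65K05

## 1. Introduction

Our subject is the main theorem of Robinson [14, Theorem 3]. It concerns the $\epsilon$-subgradient methods of Correa and Lemaréchal [3], run with a sufficient descent test and with stepsizes bounded away from zero and infinity. Examples are the resolvent (proximal point) method and the serious steps of the proximal bundle method. The theorem says that the iterates converge R-linearly to a minimizer of any closed proper convex function $f$ that attains its minimum and has the property defined next. We write $f^*$ for the conjugate of $f$, $\|\cdot\|$ for the norm of a fixed inner product $\langle\cdot,\cdot\rangle$ on $\mathbb{R}^k$, and $B$ for the closed unit ball.

**Definition 1** ([14]). *The* inverse growth condition *with modulus $\mu$ holds for $f$ when*

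$$\partial f^*(v)\subset\partial f^*(0)+\mu\|v\|B$$

*for all $v$ in some neighborhood $U$ of the origin.*

The minimizing set $X_*$ of such a function may be unbounded. Luque [11] had earlier used the condition to study the inexact resolvent method.

The proof in [14] has four stages. Convergence of the iterates is imported from [3]. A form of the Brøndsted–Rockafellar theorem [2] then bounds their distance to $X_*$, and this leads to a rate for the function values. Next, a quadratic growth theorem of Zhang and Treiman [17] converts that rate into one for the distance to $X_*$. Finally, an estimate of Fejér type bounds the distance to the limit.

Later work offers two other routes. Atenas, Sagastizábal, Silva and Solodov [1, Theorem 5.7] and Xu, Li and Pong [16, Theorem 3.1] treat the larger class of weakly convex functions. Both results assume bounded iterates, and [16] again builds on Robinson's form of the Brøndsted–Rockafellar theorem.

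The second route is the shortest we know of, and the closest to ours. Díaz and Grimmer [4, Sect. 5] compare a serious step with an exact proximal step, whose progress they bound below by quadratic growth. Lin and Zhang [9, Proposition 3.1] give a very brief version of the estimate. In both papers quadratic growth is a global hypothesis. To reach Robinson's theorem this way one must first derive quadratic growth from Definition 1, by citing [17] or by an argument with Ekeland's principle as in [7, Sect. 3.3]. One must then allow for the fact that the resulting bound is only local.

The proof given here omits that whole passage. We apply Definition 1 directly at a proximal point, where an exact subgradient is available, and we carry only a function value back to the iterate. The distance from the iterate to $X_*$ never enters. Two displayed lines, (6) and (7) below, give the estimate from which everything else follows.

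The individual devices have precedents. The two subgradient inequalities in (6) are also combined, at a shifted proximal point, in the proof of [14, Theorem 2], which follows [5]. There the function values are canceled, whereas we keep them. That a small $\epsilon$-subgradient with small $\epsilon$ forces a short proximal step appears in [6] and [8, Proposition 2.1]. Line (7) is the usual passage from an error bound to an inequality of Polyak's type [13]; such inequalities are applied to the proximal point method in [7]. Summing the step lengths is a standard way to finish, used for example by Luo and Tseng [10]. What we contribute is a combination of these steps that proves the full theorem without the supporting results listed above.

Section 2 specifies the methods and proves the one auxiliary estimate. Section 3 proves the theorem. It closes with two remarks, one of which recovers the particular convergence factor that appears in Robinson's proof.

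## 2. Epsilon-subgradient descent and the resolvent

Throughout, $f$ is a closed (that is, lower semicontinuous) proper convex function on $\mathbb{R}^k$. For $\epsilon\ge0$, the relation $d\in\partial_\epsilon f(x)$ means that

$$f(z)\ge f(x)+\langle d,z-x\rangle-\epsilon\qquad\text{for all } z.$$

This forces $f(x)$ to be finite. The case $\epsilon=0$ defines $\partial f(x)$.

The methods of [14] are those whose iterates satisfy, for all $n\ge0$,

$$x_{n+1}=x_n-t_nd_n,\qquad d_n\in\partial_{\epsilon_n}f(x_n),\qquad \epsilon_n\ge 0, \tag{1}$$

$$0<t_*\le t_n\le t^*<\infty, \tag{2}$$

$$f(x_{n+1})\le f(x_n)+m\left(\langle d_n,x_{n+1}-x_n\rangle-\epsilon_n\right), \tag{3}$$

where $t_*$, $t^*$ and $m\in(0,1]$ are constants. In view of (1), we may write (3) as

$$m\delta_n\le f(x_n)-f(x_{n+1}),\qquad\text{where}\quad\delta_n:=t_n\|d_n\|^2+\epsilon_n. \tag{4}$$

In a bundle method $\delta_n$ is the decrease predicted by the model, and (4) is the test for a serious step. See [14, Sect. 2] for this and other examples.

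We use two textbook facts. The first is that $p\in\partial f^*(v)$ if and only if $v\in\partial f(p)$ [15, Theorem 23.5]. Thus $\partial f^*(0)=X_*$, and Definition 1 says that whenever $v\in\partial f(p)\cap U$, some minimizer lies within distance $\mu\|v\|$ of $p$.

The second is the existence of the resolvent, due to Moreau [12]: for each $x$ and each $\lambda>0$ there are $p$ and $v$ with

$$x-p=\lambda v,\qquad v\in\partial f(p). \tag{5}$$

Indeed, $f+(2\lambda)^{-1}\|\cdot-x\|^2$ is closed and coercive, so it has a minimizer $p$, and (5) is the optimality condition.

The following estimate replaces an $\epsilon$-subgradient by an exact subgradient at a point where the function value is not much lower.

**Theorem 1.** *Let $f$ be closed, proper and convex. Suppose that $d\in\partial_\epsilon f(x)$, $t>0$, and $t\|d\|^2+\epsilon\le\delta$. Then there are $p$ and $v\in\partial f(p)$ such that*

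$$t\|v\|^2\le\delta\qquad\text{and}\qquad f(x)-f(p)\le2\delta .$$

*Proof.* Take $p$ and $v$ from (5) with $\lambda=2t$. Using in turn $v\in\partial f(p)$, $d\in\partial_\epsilon f(x)$, and $2\langle d,v\rangle\le\|d\|^2+\|v\|^2$, we get

$$2t\|v\|^2\;\le\; f(x)-f(p)\;\le\;2t\langle d,v\rangle+\epsilon\;\le\; t\|v\|^2+\delta. \tag{6}$$

The two ends give $t\|v\|^2\le\delta$, so every member of the chain is at most $2\delta$. □

## 3. Rate of convergence

We can now prove Robinson's theorem. Convergence of $\{x_n\}$ to $x_*$ is *at least R-linear* if $\|x_n-x_*\|=O(\theta^n)$ for some $\theta\in(0,1)$.

**Theorem 2** ([14, Theorem 3]). *Suppose that a closed proper convex function $f$ on $\mathbb{R}^k$ has a nonempty minimizing set $X_*$ and satisfies the inverse growth condition with modulus $\mu>0$. Then every sequence $\{x_n\}$ obeying (1), (2) and (3) converges at least R-linearly to a point of $X_*$.*

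*Proof.* Put $f_*=\min f$ and $\phi_n=f(x_n)-f_*\ge0$. By (4) we have $m\delta_n\le\phi_n-\phi_{n+1}$, so the $\delta_n$ are summable and tend to zero. Theorem 1 provides $p_n$ and $v_n\in\partial f(p_n)$ with

$$t_*\|v_n\|^2\le\delta_n,\qquad f(x_n)-f(p_n)\le2\delta_n .$$

Hence $v_n\in U$ for all $n$ from some $N$ on. For these $n$, inverse growth gives $u_n\in X_*$ with $\|p_n-u_n\|\le\mu\|v_n\|$, and therefore

$$f(p_n)-f_*\le\langle v_n,p_n-u_n\rangle\le\mu\|v_n\|^2\le(\mu/t_*)\,\delta_n. \tag{7}$$

Adding the bound on $f(x_n)-f(p_n)$, we obtain, with $C=2+\mu/t_*$,

$$\phi_n\le C\delta_n\qquad(n\ge N). \tag{8}$$

Set $\theta=(1-m/C)^{1/2}\in(0,1)$. For $n\ge N$ we have $\phi_{n+1}\le\phi_n-m\delta_n\le\theta^2\phi_n$, and so

$$\|x_{n+1}-x_n\|^2=t_n^2\|d_n\|^2\le t^*\delta_n\le(t^*/m)\,\phi_n\le(t^*/m)\,\phi_N\,\theta^{2(n-N)}.$$

The step lengths are thus bounded by a geometric sequence. It follows that $\{x_n\}$ has a limit $x_*$, and that

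$$\|x_n-x_*\|\le\frac{(t^*\phi_N/m)^{1/2}}{1-\theta}\;\theta^{\,n-N}\qquad(n\ge N).$$

Since $f$ is closed and $\phi_n\to0$, we have $f(x_*)\le f_*$, so $x_*\in X_*$. □

The theorem is now proved in full. The two remarks that follow are supplementary.

*Remark 1 (Hilbert space).* Both facts recalled in Sect. 2 hold in any real Hilbert space [12], and the proofs of Theorems 1 and 2 make no other use of the dimension. Theorem 2 is therefore valid there too, with convergence in norm.

*Remark 2 (the convergence factor).* The statement of [14, Theorem 3] names no factor, but its proof gives $\theta=[1-m/(1+\mu/t_*)]^{1/2}$, which is smaller than the one above. We chose $\lambda=2t_*$ to keep the arithmetic short. Under the same hypotheses, another choice recovers Robinson's factor.

Write $t=t_*$, and take $p$ and $v$ from (5) with $x=x_n$ and $\lambda=\mu t/(\mu+t)$. Put $a=\|d_n\|$ and $b=\|v\|$. The two subgradient inequalities used in (6) now give

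$$\lambda(b^2-ab)\le\epsilon_n. \tag{9}$$

Hence $b^2\le a^2+2\epsilon_n/\lambda$, which tends to zero with $\delta_n$. For large $n$, inverse growth then gives $u\in X_*$ with $\|x_n-u\|\le(\lambda+\mu)b$. As $d_n\in\partial_{\epsilon_n}f(x_n)$, it follows that

$$\phi_n\le(\lambda+\mu)ab+\epsilon_n .$$

Let $c=\mu-\lambda$, so that $c=\mu^2/(\mu+t)=\mu\lambda/t$. From $2\mu ab\le(\mu^2/c)a^2+cb^2$ and (9) we get

$$(\lambda+\mu)ab=2\mu ab-cab\le(\mu+t)a^2+c(b^2-ab)\le(\mu+t)a^2+(\mu/t)\epsilon_n .$$

Thus $\phi_n\le(1+\mu/t)(ta^2+\epsilon_n)\le(1+\mu/t)\delta_n$ for large $n$. This is (8) with $C=1+\mu/t_*$, and the rest of the proof of Theorem 2 applies unchanged.

## References

1. Atenas, F., Sagastizábal, C., Silva, P.J.S., Solodov, M. (2023): A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. SIAM J. Optim. **33**, 89–115
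2. Brøndsted, A., Rockafellar, R.T. (1965): On the subdifferentiability of convex functions. Proc. Am. Math. Soc. **16**, 605–611
3. Correa, R., Lemaréchal, C. (1993): Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275
4. Díaz, M., Grimmer, B. (2023): Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454. arXiv:2105.07874
5. Hiriart-Urruty, J.-B., Lemaréchal, C. (1993): Convex Analysis and Minimization Algorithms II. Springer, Berlin
6. Liang, J., Monteiro, R.D.C., Zhang, H. (2023): Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896
7. Liao, F.-Y., Ding, L., Zheng, Y. (2023): Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775
8. Liao, F.-Y., Zheng, Y. (2025): A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804
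9. Lin, Z., Zhang, Z. (2026): Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480
10. Luo, Z.-Q., Tseng, P. (1993): Error bounds and convergence analysis of feasible descent methods: A general approach. Ann. Oper. Res. **46**, 157–178
11. Luque, F.J. (1984): Asymptotic convergence analysis of the proximal point algorithm. SIAM J. Control Optim. **22**, 277–293
12. Moreau, J.-J. (1965): Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299
13. Polyak, B.T. (1963): Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**, 864–878
14. Robinson, S.M. (1999): Linear convergence of epsilon-subgradient descent methods for a class of convex functions. Math. Program. **86**, 41–50
15. Rockafellar, R.T. (1970): Convex Analysis. Princeton University Press, Princeton, NJ
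16. Xu, J., Li, G., Pong, T.K. (2026): Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: Bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263
17. Zhang, R., Treiman, J. (1995): Upper-Lipschitz multifunctions and inverse subdifferentials. Nonlinear Anal. **24**, 273–286
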